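# Variety-seeking swap games from a random start: a sharp threshold on regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variety-seeking swap game of Li, Narayanan, Opatrny and Xu, agents of $t$ types occupy the vertices of a graph, and two agents trade places when both gain neighboring types other than their own. The worst equilibria are a factor $t$ below the optimum in neighborhood variety and in evenness. We ask how much can be lost when the game starts from a uniformly random placement and the swaps occur in the worst order. We consider $\delta$-regular graphs and types of equal size, and let the number of agents tend to infinity. For large $t$ there is a sharp threshold at $\delta=2t\ln t$. If $\delta\le(2-\varepsilon)t\ln t$, the loss factor on the worst graphs is $\Theta(\min\{e^{\delta/t},t\})$ for variety and $\Theta(\min\{1+\delta^3/t^2,t\})$ for evenness. If $\delta\ge(2+\varepsilon)t\ln t$, both factors are $1+o(1)$ on every $\delta$-regular graph.

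## 1 Introduction

Schelling [16] began with a well-mixed population and watched it segregate, although no agent had asked for segregation. Recent work on Schelling games reverses his preferences and studies agents who want diverse neighborhoods. In the *variety-seeking* swap game of Li, Narayanan, Opatrny and Xu [11], there are $t$ types of agents, and the utility of an agent is the number of other types among its neighbors.

The theorems and the experiments in [11] give different pictures of this game. For two global measures of diversity, *neighborhood variety* and *evenness*, the price of anarchy is asymptotically $t$, even on regular graphs with types of equal size. Yet simulations on the torus that start from a random placement end with high variety. The bad equilibria are carefully arranged by hand, so one may suspect that a mixed population can never reach them.

This suggests asking Schelling's original question about the new agents. *Can agents who seek variety destroy the variety of a random placement?* Each swap helps the two agents who make it, but it may take a type away from many of their neighbors. We answer the question for regular graphs. The possible damage grows with the degree until it has the order of the price of anarchy, and then it abruptly disappears.

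### 1.1 Our results

The *price of anarchy from a random start*, rPoA, is the expected ratio between the optimum and the worst equilibrium reachable from a uniformly random placement. We take the worst case over connected $\delta$-regular graphs with $t$ types of equal size, as the number of agents tends to infinity. Table 1 summarizes our bounds.

| Degree | Neighborhood variety | Evenness |
|---|---|---|
| $2\le\delta\le t^{2/3}$ | $\Theta(1)$ | $\Theta(1)$ |
| $t^{2/3}\le\delta\le t$ | $\Theta(1)$ | $\Theta(\delta^3/t^2)$ |
| $t\le\delta\le t\ln t$ | $\Theta(e^{\delta/t})$ | $\Theta(t)$ |
| $t\ln t\le\delta\le(2-\varepsilon)t\ln t$ | $\Theta(t)$ | $\Theta(t)$ |
| $\delta\ge(2+\varepsilon)t\ln t$ | $1+o(1)$ | $1+o(1)$ |

*Table 1: The rPoA for fixed $0<\varepsilon<1$ and $t\to\infty$. The constants in $\Theta(\cdot)$ are absolute.*

The table combines three results.

(1) We give upper bounds that hold for all $t,\delta\ge2$ (Theorem 3.1). For fixed degree, the rPoA for variety tends to 1 as $t$ grows. In comparison, the price of anarchy on the torus tends to 4 [11].

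(2) For large $t$ and $\delta\ge(2+\varepsilon)t\ln t$, a random placement on any large $\delta$-regular graph has, with high probability, an almost spanning set of agents each of whom sees all types *within that set* (Theorem 4.1). These agents never move, whatever the others do.

(3) For large $t$ and $\delta\le t(2\ln t-3\ln\ln t)$, the bounds in (1) are tight up to constant factors (Theorem 5.1 and Corollary 5.5). If moreover $\delta\ge t\ln t$, there are regular graphs on which a suitable order of swaps takes the average utility from more than $t-2$ to at most $160$.

The intuition for the constant 2 is as follows. An agent can move only if some type is missing around it, which is rare in a random placement once $\delta$ is well above $t\ln t$. However, a rare local event can start a wave of swaps, and a vertex at the front of the wave has only half of its neighborhood still random. The wave can therefore advance when $\delta/2$ random agents are likely to miss a type. The main difficulty is to show that no graph and no order of swaps can do better.

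### 1.2 Related work

Swap Schelling games with homophilic agents were studied by Agarwal et al. [1], and jump games with heterophilic agents by Narayanan, Sabbagh and Voudouris [15]. The closest work to ours is [11], from which we take the game, the diversity measures, the characterization of swaps, and the upper bound $t$. Narayanan et al. [14] studied the variety-seeking jump game, and showed that its price of anarchy for social welfare is also linear in the number of equally large types. These bounds range over all equilibria. We know of no earlier bounds specific to the equilibria that variety-seeking agents can reach from a random placement.

Restricting attention to reachable outcomes is an established idea. Examples are the price of uncertainty of Balcan, Blum and Mansour [3] and the dynamic price of anarchy of Brânzei et al. [7]. For homophilic agents on a ring, random starts were analyzed by Brandt et al. [6], and by Barmpalias, Elwes and Lewis-Pye [4], who found thresholds in the agents' tolerance.

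Our lower bound uses rare seeds whose effect spreads until it meets an even rarer obstacle. This mechanism appears in [4] and is related to nucleation in bootstrap percolation [2]. Bukh, Krivelevich and Narayanan [8] used such a cascade to construct regular graphs whose random subgraphs have unexpectedly small degeneracy.

A coloring in which every vertex sees all colors is a *coupon coloring*. Chen et al. [9] showed that every $\delta$-regular graph has one with $(1-o(1))\delta/\ln\delta$ colors. In Theorem 4.1 the coloring is random and cannot be changed, so we must delete vertices instead. Its proof counts the possible histories of a repair procedure, in the spirit of the algorithmic local lemma [5, 13], and uses the folklore perimeter argument from bootstrap percolation.

### 1.3 Organization of paper

Section 2 contains definitions and basic facts. Section 3 gives upper bounds for all degrees. Section 4 treats degrees above the threshold, and Section 5 gives the matching construction below it. Section 6 lists open problems.

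## 2 Preliminaries

Throughout, $t,\delta\ge2$, and $G=(V,E)$ is a connected $\delta$-regular graph with $n=tk$ vertices. We write $N(v)$ for the set of neighbors of $v$, and
$$\lambda=\delta/t .$$
Agents of the same type are interchangeable, so we regard an *assignment* as a map $L:V\to\{1,\dots,t\}$. It is *equitable* if every type is used $k$ times. An edge is *monochromatic* if its ends have the same type. Let $\Pi_v(j)$ be the number of neighbors of $v$ of type $j$, and let $T(v)=\{j:\Pi_v(j)>0\}$.

### 2.1 Utility function and diversity measures

The agent at $v$ has utility $U_\tau(v)=|T(v)\setminus\{L(v)\}|$. A *move* is a swap of two agents that strictly increases both utilities, and an *equilibrium* is an assignment with no move. Neighborhood variety and evenness are
$$\mathrm{NV}(L)=\frac1n\sum_v U_\tau(v),\qquad \mathrm{EV}(L)=\frac1{S(L)},\quad\text{where } S(L)=\sum_v\|\Pi_v\|_2^2 .$$
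Every assignment satisfies
$$\mathrm{NV}(L)\le\min\{\delta,t-1\},\qquad S(L)\ge n\max\{\delta,\delta^2/t\}.\tag{1}$$

**Lemma 2.1** ([11, Lemma 3.3]). *Agents of types $i\ne j$ at vertices $u$ and $v$ can make a move if and only if $u$ and $v$ are not adjacent, $U_\tau(u)=U_\tau(v)$, $i\in T(u)\setminus T(v)$, and $j\in T(v)\setminus T(u)$.*

Changing the type of a single vertex $v$ from $i$ to $j$ is *legal* if $i\in T(v)$ and $j\notin T(v)$. By Lemma 2.1, a move consists of two legal changes.

A vertex is *clean* if it lies on no monochromatic edge. A set $K\subseteq V$ is a *core* if every vertex of $K$ has neighbors of all $t$ types in $K$.

**Observation 2.2.** *Along any sequence of legal changes:*

*(1) a clean vertex keeps its type and stays clean, and a vertex is clean after it changes;*

*(2) the vertices of a core keep their types, and have utility $t-1$ throughout.*

Part (1) holds because a legal change creates no monochromatic edge. For (2), the first vertex of the core to change would see every type at that moment, which is impossible. By (1), each vertex changes at most once, so every sequence of moves can be extended to reach an equilibrium.

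### 2.2 Price of anarchy from a random start

Let $L_0$ be a uniformly random equitable assignment, and let $\mathrm{EQ}(L_0)$ be the set of equilibria reachable from it by moves. For $\mu\in\{\mathrm{NV},\mathrm{EV}\}$, let $L^*$ be an equitable assignment maximizing $\mu$. Define
$$\mathrm{rPoA}(\mu,t,\delta)=\limsup_{k\to\infty}\ \max_G\ \mathbb E\left[\frac{\mu(L^*)}{\min_{L\in\mathrm{EQ}(L_0)}\mu(L)}\right],$$
where $G$ ranges over the connected $\delta$-regular graphs on $tk$ vertices, for those $k$ for which they exist. The ratio in brackets always lies between 1 and $t$ [11, Theorem 4.1], so events of vanishing probability do not affect the rPoA.

An event holds *with high probability* (whp) if it fails with probability $n^{-\omega(1)}$ as $k\to\infty$, for fixed $t,\delta$ and uniformly in $G$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ allow a factor that tends to 1 in the same limit.

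In all proofs we let the vertices receive *independent* uniform types. This is sufficient. Among the at most $(n+1)^t$ vectors of type counts, the equitable one is the most likely. Conditioning on it gives a uniformly random equitable assignment and preserves every whp statement.

We use the following consequence of McDiarmid's inequality [12] without further mention. Suppose that each $f_v$ is bounded and depends only on the types within bounded distance of $v$, with bounds depending only on $t$ and $\delta$. Then whp $\sum_v f_v$ is within $n^{2/3}$ of its mean.

For example, $\mathbb E\,U_\tau(v)=(t-1)(1-(1-1/t)^\delta)$ and $\mathbb E\|\Pi_v\|_2^2=\delta+\delta(\delta-1)/t$. So whp
$$\mathrm{NV}(L_0)\gtrsim(t-1)(1-e^{-\lambda}),\qquad S(L_0)\lesssim n\delta(1+\lambda).\tag{2}$$

## 3 Efficiency at reachable equilibria

Our first bounds come from the vertices that are clean at the start.

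**Theorem 3.1.** *For all $t,\delta\ge2$,*

*(1) $\mathrm{rPoA}(\mathrm{NV},t,\delta)\le(1+\min\{\lambda,1/\lambda\})\,(1-1/t)^{-\delta}$;*

*(2) $\mathrm{rPoA}(\mathrm{EV},t,\delta)\le 8+2\delta^3/t^2$.*

*Proof.* (1) Let $q=(1-1/t)^\delta$. Fix a vertex $v$ and a type $j$, and let $Y$ count the clean neighbors of $v$ of type $j$ in $L_0$. If $Y>0$, then by Observation 2.2 type $j$ contributes to $U_\tau(v)$ forever.

We have $\mathbb EY=\lambda q$. Two adjacent vertices are never both counted, and two nonadjacent ones are both counted with probability at most $q/t^2$. Hence $\mathbb EY^2\le\lambda q+\lambda^2q$, and
$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\lambda q}{1+\lambda}.$$
Summing over $v$ and $j$, whp every reachable $L$ has $\mathrm{NV}(L)\gtrsim qt\delta/(t+\delta)$. The claim follows from the first bound in equation (1).

(2) Let $Z_v$ count the neighbors of $v$ that are not clean in $L_0$. Only these can change. So the type vector of $v$ in any reachable assignment has norm at most $\|\Pi_v\|_2+Z_v$, where $\Pi_v$ refers to $L_0$.

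If distinct vertices $u,u'$ are both not clean, then either $uu'$ is a monochromatic edge, or there are two distinct monochromatic edges, one at each of them. This has probability at most $1/t+\lambda^2$. Thus $\mathbb EZ_v^2\le\delta+\delta^2/t+\lambda^2\delta^2$, and whp every reachable $L$ satisfies
$$S(L)\le2\sum_v\left(\|\Pi_v\|_2^2+Z_v^2\right)\lesssim n\left(4\delta+4\delta^2/t+2\lambda^2\delta^2\right).$$
Dividing by $n\max\{\delta,\delta^2/t\}$ gives the claim. ∎

## 4 Graphs of large degree

When $\lambda$ is large, few vertices are clean. Above the threshold, a large core protects the assignment instead.

**Theorem 4.1.** *For every $0<\varepsilon\le1$ there is $\lambda_0$ such that the following holds whenever $\lambda\ge\max\{\lambda_0,(2+\varepsilon)\ln t\}$. Let $\eta=e^{-\varepsilon\lambda/5}$. Whp, $L_0$ has a core containing all but at most $\eta n/t$ vertices. Consequently,*
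$$\mathrm{rPoA}(\mathrm{NV},t,\delta)\le1+\eta,\qquad \mathrm{rPoA}(\mathrm{EV},t,\delta)\le1+1/\lambda+2\eta .$$

In this section $\lambda$ satisfies the hypothesis of the theorem, and $o(\lambda)$ refers to $\lambda\to\infty$, uniformly in $t$.

The obvious way to find a core is to delete, repeatedly, any vertex that misses a type. This is hard to analyze, since overlapping neighborhoods make the deletions strongly dependent. Deleting the whole neighborhood of such a vertex restores independence, but costs too much near the threshold. We therefore do this only for a random sample of the vertices. A second test detects the rare places where the sample is misleading.

### 4.1 A procedure that finds a core

Put
$$a=\lceil\lambda^{2/3}\rceil,\qquad\sigma=\min\{1,e^a/t\}.$$
*Mark* every vertex with probability $\sigma$, independently of everything else.

The procedure maintains a set $H$ of *discarded* vertices, initially empty. For $v\notin H$, let $N_H(v)=N(v)\setminus H$, and let $d_j(v)$ be the number of vertices of type $j$ in $N_H(v)$. Let
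$$P_r=\{v\notin H:\ d_j(v)<r\text{ for some type }j\}.$$
There are two kinds of tests at a vertex $v\notin H$.

- $\mathsf A(v,j)$ is *positive* if $v$ is marked and $d_j(v)<3a$.
- $\mathsf B(v)$ is *positive* if $N_H(v)\cap P_a$ contains $a$ vertices of the same type and $N_H(v)\cap P_{3a}$ contains no marked vertex.

A queue initially holds all $nt+n$ tests in a fixed order. While the queue is nonempty, remove its first test. Skip the test if its vertex $v$ is in $H$, and otherwise perform it. If it is positive, do the following.

1. Discard $v$ and all of $N_H(v)$.
2. While some $u\notin H$ has $|N_H(u)|<\delta/2-t$, discard $u$.
3. For each vertex $u$ just discarded, append $\mathsf A(w,L_0(u))$ for every $w\in N(u)$, and append $\mathsf B(w)$ for every $w\ne u$ within distance two of $u$.

All choices of order follow a fixed ordering of $V$. The procedure terminates, since each vertex is discarded at most once.

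**Lemma 4.2.** *(1) After $s$ positive tests, $|H|\le\lambda\delta s$.*

*(2) At termination, no vertex of $P_{3a}$ is marked, and $K=V\setminus(H\cup P_a)$ is a core.*

*Proof.* (1) Consider the number of edges between $H$ and $V\setminus H$. Step 1 discards at most $(\delta+1)s$ vertices in total, and each raises this number by at most $\delta$. Each vertex discarded in Step 2 lowers it by more than $2t$. Hence $|H|\le(1+\lambda/2)(\delta+1)s\le\lambda\delta s$.

(2) The outcome of $\mathsf A(v,j)$ can change only when a neighbor of type $j$ is discarded. The outcome of $\mathsf B(v)$ can change only when a vertex within distance two is discarded. In both cases the test is queued again. So at termination every test at a remaining vertex is negative.

The $\mathsf A$-tests show that $P_{3a}$ has no marked vertex. The $\mathsf B$-tests then show that no remaining vertex has $a$ neighbors of the same type in $P_a$. A vertex of $K$ has at least $a$ remaining neighbors of each type, so one of each type lies in $K$. ∎

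### 4.2 The probability of a history

The next lemma explains the three levels $a$, $2a$ and $3a$.

**Lemma 4.3.** *Fix a set $H$, a vertex $v\notin H$, and the types and marks of all vertices outside $N_H(v)$. Then $\mathsf B(v)$ is positive with probability at most $p_2:=te^{-a^2}$.*

*Proof.* If $\sigma=1$ the test cannot be positive, so assume $\sigma=e^a/t$. Write $D=N_H(v)$ and $b=|D\cap P_{2a}(L_0)|$, where the argument shows which assignment defines the set.

For a type $j$ and a set $F\subseteq D$ of size $a$, let $L'$ be obtained from $L_0$ by giving type $j$ to all of $F$. Then $L'$ is distributed as $L_0$ conditioned on all of $F$ having type $j$, an event of probability $t^{-a}$. Each count $d_i(u)$ differs by at most $a$ between $L_0$ and $L'$, so
$$P_a(L')\subseteq P_{2a}(L_0)\subseteq P_{3a}(L').$$
The probability that $(F,j)$ witnesses a positive test is therefore at most
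$$t^{-a}\Pr\big[F\subseteq P_{2a}(L_0)\text{ and }D\cap P_{2a}(L_0)\text{ has no marked vertex}\big].$$
Summing over $F$ and $j$ gives at most
$$t^{1-a}\,\mathbb E\left[\binom ba(1-\sigma)^b\right]\le t(t\sigma)^{-a}\,\mathbb E\left[\frac{(\sigma b)^a}{a!}e^{-\sigma b}\right]\le te^{-a^2}.\qquad∎$$

A *history* is an initial part of the sequence of outcomes, positive or negative, of the performed tests. Without reference to types or marks, a history determines the vertex and kind of each of its tests, and the set $H$ at that moment. The second argument of an $\mathsf A$-test is either a fixed type or the type of a specified vertex of $H$.

We divide the performed tests into three classes, which are also determined by the history.

- Class 0 consists of the $\mathsf A$-tests from the initial queue that are performed with $|N_H(v)|\ge\delta-t$.
- Class 1 consists of all other $\mathsf A$-tests.
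- Class 2 consists of the $\mathsf B$-tests.

Put
$$p_0=\frac{e^{a}\lambda^{3a}e^{2-\lambda}}t,\qquad p_1=\frac{e^{a}\lambda^{3a}e^{2-\lambda/2}}t .$$

**Lemma 4.4.** *A fixed history with $s_c$ positive tests of class $c$, for $c=0,1,2$, occurs with probability at most $\min\{p_0^{s_0}p_1^{s_1},\ p_2^{s_2}\}$.*

*Proof.* To each positive entry of the history, associate the event that this test is positive for the fixed set $H$ prescribed by the history. We bound the intersection of these events in two ways.

First consider the $\mathsf A$-events in chronological order. Given one of them, all earlier ones are determined by the types and marks on its set $H$, and so is its type $j$. Condition on these data. Then $v$ is marked with probability $\sigma$, and independently $d_j(v)$ is binomial with parameters $d=|N_H(v)|\le\delta$ and $1/t$. By Markov's inequality,
$$\Pr[d_j(v)<3a]\le\lambda^{3a}\,\mathbb E\,\lambda^{-d_j(v)}\le\lambda^{3a}e^{-(1-1/\lambda)d/t}\le\lambda^{3a}e^{1-d/t}.$$
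In class 0 we have $d/t\ge\lambda-1$. In class 1, Step 2 ensures $d/t\ge\lambda/2-1$. This gives the first bound.

Now consider the $\mathsf B$-events in reverse order. Each depends only on vertices outside its own set $H$. A positive test at $v$ discards $N_H(v)$, so all later $\mathsf B$-events are determined by the types and marks outside $N_H(v)$. By Lemma 4.3, each $\mathsf B$-event has probability at most $p_2$ conditional on all later ones. This gives the second bound. ∎

### 4.3 Proof of Theorem 4.1

Let $\gamma=\lambda^{-1/4}$, and put $q_0=p_0^{1-\gamma}$, $q_1=p_1^{1-\gamma}$ and $q_2=p_2^{\gamma}$. Since $\min\{x,y\}\le x^{1-\gamma}y^\gamma$, the probability in Lemma 4.4 is at most $q_0^{s_0}q_1^{s_1}q_2^{s_2}$. From $t\le e^{\lambda/2}$, $a\ln\lambda=o(\lambda)$ and $\gamma a^2\ge\lambda^{13/12}$, we get
$$q_0\le\frac{e^{-\lambda+o(\lambda)}}t,\qquad q_1\le\frac{e^{-\lambda/2+o(\lambda)}}t,\qquad q_2\le e^{-3\lambda}.$$
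Set $s=\lceil ne^{-(1-\varepsilon/10)\lambda}\rceil$ and $h=\lambda\delta s$.

*Few vertices are discarded.* Up to and including the $s$-th positive test, $|H|\le h$. During this time, at most $\delta h/t$ vertices have more than $t$ neighbors in $H$, so the initial queue supplies at most $\delta h$ tests of class 1. Step 3 supplies at most $\delta h$ more. The numbers of tests performed in the three classes are thus at most
$$m_0=nt,\qquad m_1=2\delta h=2\lambda^3t^2s,\qquad m_2=n+\delta^2h=n+\lambda^4t^3s .$$
Since $t\le e^{\lambda/(2+\varepsilon)}$, for large $\lambda_0$ we have
$$\sum_c m_cq_c\le ne^{-\lambda+o(\lambda)}+s\,te^{-\lambda/2+o(\lambda)}+(n+\lambda^4t^3s)e^{-3\lambda}\le s/e^2 .$$
The middle term is where the constant 2 is needed.

A history ending with its $s$-th positive test is determined by the positions of the positive tests within each class. So the probability that there are at least $s$ positive tests is at most
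$$\sum_{s_0+s_1+s_2=s}\ \prod_c\binom{m_c}{s_c}q_c^{s_c}\le\frac{(\sum_cm_cq_c)^s}{s!}\le e^{-s}.$$

*The final set $P_a$ is small.* Let $m=m_0+m_1+m_2$, so that $s\le m\le e^{2\lambda-1}s$. There are at most $(em/s)^s\le e^{2\lambda s}$ complete histories with fewer than $s$ positive tests. Each fixes the final set $H$, and for fixed $H$ the set $P_a$ depends only on the types.

Since $\sigma\ge1/t$, the probability that this set has at least $3\delta s$ vertices, none of them marked, is at most $e^{-3\lambda s}$. By Lemma 4.2(2), the actual final set $P_a$ has no marked vertex. A union bound shows that, with probability at least $1-e^{-s}-e^{-\lambda s}$, there are fewer than $s$ positive tests and $|P_a|<3\delta s$.

*Conclusion.* As $s$ is linear in $n$, whp the core $K$ satisfies $|V\setminus K|\le(\lambda+3)\lambda ts$. We have $t^2\le e^{(1-\varepsilon/3)\lambda}$, so for large $n$,
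$$\frac tn\,|V\setminus K|\le2\lambda(\lambda+3)\,e^{-(\varepsilon/3-\varepsilon/10)\lambda}\le\eta .$$

By Observation 2.2, every reachable $L$ has $\mathrm{NV}(L)\ge(t-1)(1-\eta/t)$. Changing the type of one vertex changes $S$ by at most $2\delta^2$, so equation (2) gives
$$S(L)\le S(L_0)+\frac{2\delta^2\eta n}t\lesssim\frac{n\delta^2}t\left(1+\frac1\lambda+2\eta\right).$$
Comparing with equation (1) proves both bounds on the rPoA. ∎

## 5 Rings of blocks

In this section $t$ exceeds a sufficiently large absolute constant, and
$$t^{2/3}\le\delta\le t\,(2\ln t-3\ln\ln t).\tag{3}$$

We first construct the graph. Let $\ell=8t^{50}$, and let $M$ be a multiple of $\ell$. Take disjoint independent sets $V_x$ for $x\in\mathbb Z_M$, called *blocks*. If $x\equiv2r$ or $2r+1\pmod8$ with $0\le r\le3$, let $|V_x|=\lfloor(\delta+r)/4\rfloor$. Join $V_x$ completely to $V_{x\pm1}$ and $V_{x\pm5}$, and call the resulting graph $R_M$.

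The indices $x\pm1,x\pm5$ cover the four residues modulo 8 of parity opposite to $x$. So $R_M$ is connected and $\delta$-regular. It has $n=M\delta/4$ vertices, which is a multiple of $t$.

**Theorem 5.1.** *Let $t$ be sufficiently large, assume (3), and put $\alpha=\lambda/(1+\lambda)$. On $R_M$, whp as $M\to\infty$, some equilibrium $L^e$ reachable from $L_0$ satisfies*
$$\mathrm{NV}(L^e)\le80\,(1+te^{-\lambda})\qquad\text{and}\qquad S(L^e)\ge\alpha^2\delta^2n/100 .$$

We cut the ring into identical *segments* of $\ell$ consecutive blocks. We first destroy the variety of a typical segment by legal changes of single vertices. We then pair up changes in different segments to obtain moves.

### 5.1 Legal changes in one segment

Number the blocks of a segment $1,\dots,\ell$. The segment is *good* if there are an index $z$ with $6\le z\le\ell/t$ and types $g(z),\dots,g(\ell-5)$ such that, in $L_0$:

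(G1) $g(x)$ occurs in $V_x$ but not in $V_{x+1}\cup V_{x+5}$, for $z\le x\le\ell-5$;

(G2) none of $g(z),\dots,g(z+4)$ occurs in $V_{z-5}\cup\dots\cup V_{z-1}$.

Condition (G2) starts the wave, and (G1) keeps it going.

**Lemma 5.2.** *A segment is good with probability at least $1-1/t$.*

*Proof.* Fix $x$, and let $Z$ count the types missing from $V_{x+1}\cup V_{x+5}$. Then
$$\mathbb EZ\ge t(1-1/t)^{\delta/2+2}\ge te^{-\lambda/2}/2 .$$
When balls are thrown independently into bins, the indicators of the empty bins are negatively associated [10]. Hence $\mathbb Ee^{-\theta Z}\le\exp(-(1-e^{-\theta})\mathbb EZ)$ for $\theta\ge0$. As $|V_x|\ge\delta/5$, the probability that no type satisfies (G1) at $x$ is
$$\mathbb E(1-Z/t)^{|V_x|}\le\mathbb Ee^{-\lambda Z/5}\le\exp\left(-\tfrac12(1-e^{-\lambda/5})\,te^{-\lambda/2}\right).$$
By (3), this is $\exp(-\Omega(t^{2/3}))$ if $\lambda\le1$, and $\exp(-\Omega((\ln t)^{3/2}))$ if $\lambda\ge1$. So with probability at least $1-1/(2t)$, a suitable type exists for every $x\le\ell-5$.

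Call $z$ a *seed* if, for $i=1,\dots,5$, the first vertex of $V_{z+i-1}$ has type $i$, and all other vertices of $V_{z-5},\dots,V_{z+9}$ have types greater than 5. At a seed, the choice $g(z+i-1)=i$ satisfies (G1) at these five indices, and also (G2).

The fifteen blocks contain at most $4\delta$ vertices, so $z$ is a seed with probability at least
$$t^{-5}(1-5/t)^{4\delta}\ge t^{-5}e^{-21\lambda}\ge t^{-47}.$$
The first $\ell/t$ blocks contain at least $t^{49}/2$ disjoint windows of fifteen blocks. The probability that none of them gives a seed is at most $e^{-t^2/2}\le1/(2t)$. ∎

In a good segment with chosen $z$ and $g$, call the blocks with $z+5\le x\le\ell-15$ *inner*. For any $x$, consider the four *routes*
$$(x+1),\qquad(x+5),\qquad(x-1,\ x+4),\qquad(x-5,\ x-4,\ x-3,\ x+2).$$
They are disjoint, and each leads from $V_x$ through adjacent blocks to a block of larger index. Let $W_x$ count the types $j$ such that, in $L_0$, every route contains a block without type $j$.

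A block misses a given type with probability at most $e^{-(\delta-3)/(4t)}$, and the routes have $1,1,2,4$ blocks. Therefore
$$\mathbb EW_x\le8te^{-(\delta-3)/t}\le16te^{-\lambda}.\tag{4}$$

**Lemma 5.3.** *A good segment admits a sequence of legal changes with the following properties.*

*(1) Every changed vertex has its whole neighborhood in the segment, and a changed vertex of $V_x$ receives type $g(x)$.*

*(2) At the end, every inner block $V_x$ consists of clean vertices and contains at most $17+W_x$ types.*

*Proof.* Let $I=\{z,\dots,\ell-10\}$. We only change vertices in blocks $V_x$ with $x\in I$, and only to type $g(x)$, which gives (1). By (G1), adjacent blocks have different values of $g$. So no neighbor of $V_x$ ever acquires type $g(x)$.

*Phase 1.* For $x=z,z+1,\dots,\ell-10$ in turn, give type $g(x)$ to every vertex of $V_x$ that has type $g(x+1)$ or $g(x+5)$.

We claim that when $V_x$ is reached, none of its neighbors has type $g(x)$. For $V_{x+1}$ and $V_{x+5}$ this is (G1). Let $y\in\{x-1,x-5\}$. If $y\in I$, then $V_y$ lost type $g(x)$ when it was processed. Otherwise $z-5\le y<z$ and $x\le z+4$, so (G2) applies.

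A vertex of $V_x$ of type $g(x+1)$ has a neighbor of its own type in the untouched block $V_{x+1}$, and likewise for $g(x+5)$. Thus all changes are legal. From now on, for every $x\in I$, type $g(x)$ is permanently absent from the neighborhood of $V_x$.

*Phase 2.* Consider the graph of monochromatic edges on $\bigcup_{x\in I}V_x$ after Phase 1. In each component, choose a spanning tree and root it in a block of largest index. Change every non-root vertex to the type $g(x)$ of its block, treating children before their parents. Each change is legal, since the parent still has the old type.

Afterwards no monochromatic edge has both ends in $\bigcup_{x\in I}V_x$. So all vertices of inner blocks are clean.

Suppose that a type $j\ne g(x)$ survives in an inner block $V_x$. It does so at a root. After Phase 1, every route from $x$ must then have contained a block without type $j$, since otherwise the root's component would reach a larger index. Either $j$ is counted by $W_x$, or Phase 1 removed it from one of the eight blocks on the routes. Phase 1 removes at most two types from each block, so $V_x$ ends with at most $1+W_x+16$ types. ∎

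### 5.2 From legal changes to moves

A move needs a partner who has the same utility and makes the opposite change. Symmetry between the types supplies such partners.

**Lemma 5.4.** *Whp, some sequence of moves from $L_0$ carries out a sequence of changes as in Lemma 5.3 in all but a vanishing fraction of the good segments.*

*Proof.* Call the restriction of $L_0$ to a segment its *pattern*. Permutations of the types act on the patterns, and preserve goodness and the numbers $W_x$. From each orbit of good patterns, choose a representative $c$ and a sequence of changes for it.

A *team* is a family of $t!$ distinct segments $\Sigma_\pi$, indexed by the permutations $\pi$ of the types, in which $\Sigma_\pi$ has pattern $\pi\circ c$. A team uses all patterns of the orbit equally often. The number of patterns does not depend on $M$, and whp they all have asymptotically equal frequencies. So all but a vanishing fraction of the good segments can be partitioned into teams.

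Suppose that the sequence for $c$ next changes vertex $v$ from type $i$ to type $j$. Pair each $\Sigma_\pi$ with $\Sigma_{\pi\circ(i\,j)}$, and consider the two copies of $v$. The first has type $\pi(i)$, and sees $\pi(i)$ but not $\pi(j)$. The second has type $\pi(j)$, and sees $\pi(j)$ but not $\pi(i)$.

The neighborhoods of the two copies lie in their own segments and differ only by a relabeling of the types. Hence the copies are nonadjacent and have equal utilities. By Lemma 2.1, swapping them is a move. After these $t!/2$ moves, the team consists of the relabelings of the updated pattern, and we continue with the next change. ∎

### 5.3 The lower bounds

*Proof of Theorem 5.1.* Perform the moves of Lemma 5.4, and then continue arbitrarily to an equilibrium $L^e$. Call a block *settled* if it is an inner block of a processed segment. The vertices of settled blocks are clean, so the continuation does not change them.

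A processed segment has at most $\ell/t+19$ blocks that are not inner. By Lemmas 5.2 and 5.4, whp at most $3M/t$ blocks are unsettled. They contain at most $4n/t$ vertices.

*Variety.* Each block is adjacent to exactly $\delta$ vertices, so each type in a block contributes at most $\delta$ to the total utility. By (4), whp $\sum_xW_x\le17Mte^{-\lambda}$. Since $\delta/n=4/M$, Lemma 5.3 gives
$$\mathrm{NV}(L^e)\le\frac4M\left(17M+\sum_xW_x+\frac{3M}t\cdot t\right)\le80\,(1+te^{-\lambda}).$$

*Evenness.* Let $X$ be the set of vertices in settled blocks whose type has changed. Every monochromatic edge of $L_0$ has an end in $X$ or in an unsettled block.

Let $f(v)$ be the number of monochromatic edges at $v$ in $L_0$. Whp, $\sum_vf(v)\simeq\lambda n$ and $\sum_vf(v)^2\lesssim(\lambda+\lambda^2)n$. The Cauchy–Schwarz inequality gives
$$(\lambda n/2)^2\lesssim(|X|+4n/t)\,(\lambda+\lambda^2)\,n .$$
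Thus $|X|+4n/t\gtrsim\alpha n/4$. Since $\alpha\ge t^{-1/3}/2$ and $t$ is large, $|X|\ge\alpha n/5$.

All vertices of $X\cap V_x$ have the same type in $L^e$. Therefore
$$S(L^e)\ge\delta\sum_x|X\cap V_x|^2\ge\frac{\delta|X|^2}M\ge\frac{\alpha^2\delta^2n}{100}.\qquad∎$$

**Corollary 5.5.** *For sufficiently large $t$ and $2\le\delta\le t(2\ln t-3\ln\ln t)$,*
$$\mathrm{rPoA}(\mathrm{NV},t,\delta)=\Theta\big(\min\{e^{\delta/t},\,t\}\big),\qquad\mathrm{rPoA}(\mathrm{EV},t,\delta)=\Theta\big(\min\{1+\delta^3/t^2,\,t\}\big),$$
*with absolute implied constants.*

*Proof.* In this range $(1-1/t)^{-\delta}=O(e^\lambda)$. So the upper bounds follow from Theorem 3.1 and the general bound $t$.

The trivial lower bound 1 suffices for variety when $\delta\le t$, and for evenness when $\delta\le t^{2/3}$. In the remaining cases (3) holds. The optimum is at least as good as the equitable start $L_0$, so equation (2) and Theorem 5.1 give
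$$\mathrm{rPoA}(\mathrm{NV},t,\delta)\ge\frac{(t-1)(1-e^{-\lambda})}{80(1+te^{-\lambda})},\qquad\mathrm{rPoA}(\mathrm{EV},t,\delta)\ge\frac{t\alpha^3}{100}.$$
The first bound is $\Omega(\min\{e^\lambda,t\})$ for $\lambda\ge1$. The second is at least $\min\{\delta^3/t^2,t\}/800$. ∎

Corollary 5.5 and Theorem 4.1 together prove all entries of Table 1.

## 6 Conclusions and Discussion

On large regular graphs with many types of equal size, a random start removes almost all the inefficiency of the variety-seeking swap game once $\delta\ge(2+\varepsilon)t\ln t$. For $t\ln t\le\delta\le(2-\varepsilon)t\ln t$, it improves the worst case by at most a constant factor. In that range the outcome can be as perverse as in Schelling's model: every agent who moves gains variety at that moment, and the population loses nearly all of it.

Our lower bounds use a chosen order of swaps, and a population large enough for every segment pattern to occur many times. We have not shown a comparable loss for a random order of swaps, or for a population polynomial in $t$. It also remains to determine the width of the transition at $2t\ln t$, and to treat irregular graphs. Finally, the same question can be asked for the difference-seeking utility of [11]. Under that utility an agent who sees every type may still move, so the core argument does not apply.
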